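\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fx}{F_{\bm{x}}}
\newcommand{\Fxi}{F_{\bm{x}_i}}
\newcommand{\Fxj}{F_{\bm{x}_j}}

\title{A Short Consistency Proof for Matching with Distributional Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are distributions, a treatment effect is a curve indexed by quantile level, and an error guarantee has to control that whole curve. \citet{katta2024} give such a guarantee for their matching estimator, ADD MALTS: the probability of a large integrated error decays exponentially in the number of neighbors. Their proof combines Hoeffding's inequality with a Lipschitz condition on quantile functions, a covering of the unit interval, and two union bounds. We show that one application of Jensen's inequality replaces the Lipschitz condition, the covering, and both union bounds. We (i) give a proof of under a page that quotes no concentration inequality beyond Markov's, (ii) obtain a smaller bound under weaker hypotheses, and (iii) show that the range of error tolerances we cover cannot be enlarged.
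\end{abstract}

\section{\MakeUppercase{Introduction}} \label{sec:intro}
A wearable glucose monitor produces thousands of readings per patient. Keeping the distribution of these readings preserves clinical information that a single summary number discards \citep{matabuena2021}. The effect of a treatment is then the amount by which it moves each quantile of that distribution \citep{lin2023}.

\citet{katta2024} estimate this effect with a matching method called ADD MALTS. For a given patient, the method finds $K$ similar treated patients and $K$ similar controls, averages the quantile functions in each group, and subtracts. Their main theorem bounds the integrated error of this estimate of the conditional average treatment effect (CATE).

At any one quantile level, the estimate is an average of bounded independent variables and is easy to control. The difficulty is to pass from one level to the integral over all levels. The original proof does so by controlling the error at every point of a grid and interpolating between grid points. An integral needs less than this. \textbf{By convexity, an exponential moment bound that holds at each quantile level also holds for the integral over levels, with no loss.}

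\paragraph{Contributions} We use this observation to prove Theorem 1 of \citet{katta2024} from first principles. The proof consists of the textbook argument for the scalar Hoeffding inequality, one extra use of Jensen's inequality, and one triangle inequality. It needs no smoothness in the quantile level, and it at least doubles the exponent of the original bound. The complete argument is in Sections \ref{sec:lemmaProof} and \ref{sec:theoremProof} of the supplement.

\section{\MakeUppercase{Background}} \label{sec:background}
This section fixes notation for distributional outcomes and treatment effects, following \citet{katta2024}. It then reviews the existing routes to their theorem.

\paragraph{Wasserstein Space} Outcomes are distribution functions $F$ on an interval $\mathcal{I} = [\zeta_{\min}, \zeta_{\max}]$ of length $D > 0$. Each has a quantile function $F^{-1}(q) = \inf\{s : F(s) \geq q\}$, which maps $(0,1)$ into $\mathcal{I}$. The Wasserstein distance $W_p$ between two distributions is the $L^p(0,1)$ distance between their quantile functions, so $W_1 \leq W_\infty$. The barycenter of a random distribution $F$ minimizes $\E[W_2^2(F, \cdot)]$, and its quantile function is $\E[F^{-1}(q)]$.

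\paragraph{Treatment Effects} Units are independent and identically distributed. Unit $j$ has covariates $\Fxj$, which may themselves be distributions, a treatment $T_j \in \{0,1\}$, and potential outcomes $F_{Y_j(0)}$ and $F_{Y_j(1)}$. We observe $F_{Y_j} = F_{Y_j(T_j)}$. Given the covariates, treatment is independent of the potential outcomes (conditional ignorability), and each treatment has positive probability (positivity). Write
\[
\mu_t(q \mid \Fx) = \E\left[F_Y^{-1}(q) \mid F_{\bm{X}} = \Fx,\ T = t\right]
\]
for the quantile function of the conditional barycenter in arm $t$. As we recall in Section \ref{sec:identification} of the supplement, the CATE satisfies
\begin{equation} \label{eqn:cate}
\tau(q \mid \Fx) := \E\left[F_{Y(1)}^{-1}(q) - F_{Y(0)}^{-1}(q) \mid F_{\bm{X}} = \Fx\right] = \mu_1(q \mid \Fx) - \mu_0(q \mid \Fx).
\end{equation}

\subsection{Related Literature} \label{sec:related}
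ADD MALTS extends the matching method of \citet{parikh2022} to the estimands of \citet{lin2023}. The only written proof of its guarantee that we know of is the original one. \citet{katta2024} split the error in each arm into matching bias and sampling noise, and they apply Hoeffding's inequality at a fixed level. They then cover $[0,1]$ by short intervals, use Lipschitz continuity within each interval, and take union bounds over the intervals and over the arms. We keep their split into bias and noise and replace the rest.

Two general tools could also replace the covering. The first is concentration of a norm around its mean, through the bounded differences inequality \citep{mcdiarmid1989} or one of its relatives, followed by a second moment calculation for the mean. \citet{maurer2021} treat vector averages this way, and \citet{brunel2023} treat barycenters in metric spaces. This route needs a concentration theorem for nonlinear functions, a separate estimate of the mean, and a further step to absorb that mean into the tail bound.

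The second tool is the Hoeffding inequality for martingales in Hilbert space \citep[Theorem 3.5]{pinelis1994}. Applied in $L^2(0,1)$, it implies our Lemma \ref{lemma:noise} with the same constants, so we do not claim that inequality as new. Quoting it, however, only moves the work elsewhere. Pinelis's proof rests on a differential inequality for the hyperbolic cosine of a smooth norm. The recent proof by \citet{juskevicius2026} rests on a theorem of \citet{kallenberg1991} that reduces vector martingales to planar ones. Our argument uses neither martingales nor the geometry of a norm.

The ingredients we do use are classical. Bounding the exponential by a chord is the method of \citet{hoeffding1963} and \citet{azuma1967}. Using Jensen's inequality to bound the exponential moment of an average of dependent sums is the device of \citet[Section 5]{hoeffding1963}, who applied it to $U$-statistics. Our contribution is to notice that the integrated CATE error is an average of this kind, taken over quantile levels.

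\section{\MakeUppercase{Methods}} \label{sec:methods}
\paragraph{Matched Groups} ADD MALTS learns a distance $d_\mathcal{M}$ between covariates on a training set and forms matches in a separate estimation set. How the distance is learned plays no role below. For a query unit $i$, let $N_t$ contain its $K$ nearest neighbors among the estimation units with treatment $t$. Any ties are broken by index. Let $\alpha$ be the largest distance from unit $i$ to one of the $2K$ units in $N = N_0 \cup N_1$.

\paragraph{CATE Estimation} The estimator is
\begin{equation} \label{eqn:estimator}
\hat{\tau}(q \mid \Fxi) = \frac{1}{K}\sum_{j \in N_1} F_{Y_j}^{-1}(q) - \frac{1}{K}\sum_{j \in N_0} F_{Y_j}^{-1}(q).
\end{equation}
Because the guarantee involves the observed radius $\alpha$, probabilities are conditional on the \textit{design} unless we say otherwise. The design consists of the training set, the query covariates, and the covariates and treatments in the estimation set.

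\subsection{Theoretical Results} \label{sec:theory}
We need nearby covariates to have nearby conditional barycenters.

\begin{assumption} \label{assm:smoothness}
There is a nondecreasing function $\delta$ such that, for $t \in \{0,1\}$ and every $\alpha \geq 0$,
\[
d_\mathcal{M}(\Fx, F_{\bm{x}'}) \leq \alpha \quad \Longrightarrow \quad \int_0^1 \left|\mu_t(q \mid \Fx) - \mu_t(q \mid F_{\bm{x}'})\right| dq \leq \delta(\alpha).
\]
\end{assumption}

This is Assumption 1 of \citet{katta2024} with $W_\infty$ relaxed to $W_1$. They state it with strict inequalities and apply it with weak ones, and Section \ref{sec:strict} covers the strict reading as well. We drop their additional hypothesis that quantile functions are Lipschitz.

The assumption limits the matching bias to $\delta(\alpha)$ per arm. What remains is a sum of $2K$ independent, centered, bounded functions. The lemma controls any such sum, and the theorem applies it to both arms at once.

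\begin{lemma} \label{lemma:noise}
Let $Z_1, \ldots, Z_m$ be independent, jointly measurable random functions from $(0,1)$ to $[-D, D]$, with $\E[Z_j(q)] = 0$ for all $j$ and $q$. For every $a > 0$,
\[
\Prob\left(\int_0^1 \Big|\sum_{j=1}^m Z_j(q)\Big|\, dq > a\right) \leq 2\exp\left(-\frac{a^2}{2mD^2}\right).
\]
\end{lemma}

\begin{theorem} \label{thm:cate}
Let Assumption \ref{assm:smoothness} hold, and set $c(\varepsilon, \alpha) = \exp\left(-K(\varepsilon - \delta(\alpha))^2 / (2D^2)\right)$. For every $\varepsilon > 2\delta(\alpha)$,
\[
\Prob\left(\int_0^1 \left|\hat{\tau}(q \mid \Fxi) - \tau(q \mid \Fxi)\right| dq > \varepsilon\right) \leq 2c\left(\frac{\varepsilon}{2}, \alpha\right)^2 \leq 4c\left(\frac{\varepsilon}{2}, \alpha\right).
\]
\end{theorem}

Averaging over the design, the unconditional probability of an error above $\varepsilon > 0$ is at most $\Prob(\delta(\alpha) > \varepsilon/4) + 2\exp(-K\varepsilon^2/(16D^2))$. The estimator is therefore consistent whenever $K \to \infty$ and $\delta(\alpha) \to 0$ in probability.

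\section{\MakeUppercase{Comparison with the Original Guarantee}} \label{sec:comparison}
We now check that the shorter proof gives up nothing. Section \ref{sec:size} compares the two bounds, and Section \ref{sec:range} compares the values of $\varepsilon$ that they cover.

\subsection{Size of the Bound} \label{sec:size}
\citet{katta2024} state their bound as $4c(\varepsilon/2, \alpha)$ for some function $c$ that decays exponentially in $K$. Their proof arrives at the explicit expression
\begin{equation} \label{eqn:original}
\frac{2}{r}\exp\left(-\frac{K(\varepsilon/2 - \delta(\alpha) - Lr)^2}{2D^2}\right), \qquad 0 < r \leq \frac{1}{2}, \quad Lr < \frac{\varepsilon}{2} - \delta(\alpha),
\end{equation}
where $L$ is a Lipschitz constant and $r$ is the radius of the covering intervals. Since $2/r \geq 4$ and $Lr \geq 0$, this is at least $4c(\varepsilon/2, \alpha)$ for our function $c$. \textbf{Theorem \ref{thm:cate} thus implies the original bound for every admissible grid.}

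\subsection{Range of Error Tolerances} \label{sec:range}
Both Theorem \ref{thm:cate} and \eqref{eqn:original} require $\varepsilon > 2\delta(\alpha)$. The main text of \citet{katta2024} carries over the condition $\varepsilon > \delta(\alpha)$ from their one-arm lemma, but their proof applies that lemma at $\varepsilon/2$. The factor of two is necessary, because the biases of the two arms can add.

\begin{proposition} \label{prop:range}
For every $\varepsilon \in (1,2)$, there is a model satisfying the hypotheses of \citet{katta2024} in which $\delta(\alpha) \leq 1$ always, yet the integrated error exceeds $\varepsilon$ with unconditional probability tending to one as $K \to \infty$. In the same model, for every $K$, there is a design under which the error exceeds $2\delta(\alpha)$ with probability at least $1/4$.
\end{proposition}

The proof is in Section \ref{sec:rangeProof}. It shows that $\varepsilon > 2\delta(\alpha)$ is the full range in which the theorem holds in general.

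\section{\MakeUppercase{Conclusion}} \label{sec:conclusion}
The guarantee for ADD MALTS is only one use of Jensen's inequality harder than its counterpart for scalar outcomes. Taking exponential moments before integrating over quantile levels removes the grid, along with the Lipschitz hypothesis that the grid required. In particular, the guarantee extends to outcomes with gaps in their support, such as the empirical distribution of finitely many sensor readings.

\paragraph{Limitations and Future Directions} Our argument depends on the loss being an integral, and it does not bound the largest error over quantile levels. Like the original theorem, it takes the matching radius $\alpha$ as given. Turning it into a rate in the sample size would require knowing how fast that radius shrinks under the learned distance.

\newpage
\appendix
\begin{center}
\Large A Short Consistency Proof for Matching with Distributional Outcomes:\\ Supplementary Materials
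\end{center}

\section{Identification of the CATE} \label{sec:identification}
We record the routine facts about the model on which any proof of the theorem relies. By conditional ignorability and positivity, $\E[F_{Y(t)}^{-1}(q) \mid F_{\bm{X}} = \Fx]$ does not change if we also condition on $T = t$. On that event $F_{Y(t)} = F_Y$, so the expectation equals $\mu_t(q \mid \Fx)$. This gives \eqref{eqn:cate}, as in \citet{lin2023}.

The design determines $d_\mathcal{M}$, $N_0$, $N_1$, and $\alpha$, and it contains no outcome from the estimation set. Since units are independent, those outcomes remain independent given the design, and $F_{Y_j}^{-1}(q)$ has conditional mean $\mu_{T_j}(q \mid \Fxj)$. Finally, $F^{-1}(q)$ is jointly measurable in $(F, q)$, because $F^{-1}(q) \leq s$ exactly when $q \leq F(s)$.

\section{CATE Consistency Proofs} \label{sec:proofs}

\subsection{Proof of the Noise Bound (Lemma \ref{lemma:noise})} \label{sec:lemmaProof}
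\begin{lemma*}[\ref{lemma:noise}]
Let $Z_1, \ldots, Z_m$ be independent, jointly measurable random functions from $(0,1)$ to $[-D, D]$, with $\E[Z_j(q)] = 0$ for all $j$ and $q$. Let $S = \sum_j Z_j$. For every $a > 0$,
\[
\Prob\left(\int_0^1 |S(q)|\, dq > a\right) \leq 2\exp\left(-\frac{a^2}{2mD^2}\right).
\]
\end{lemma*}

\begin{proof}
Rescale so that $D = 1$, and put $\lambda = a/m$. For $z \in [-1,1]$, convexity gives $e^{\lambda z} \leq \frac{1+z}{2}e^{\lambda} + \frac{1-z}{2}e^{-\lambda}$. Substituting $z = \pm Z_j(q)$ and taking expectations, we get $\E[e^{\pm\lambda Z_j(q)}] \leq \cosh\lambda \leq e^{\lambda^2/2}$, where the last step compares power series using $(2k)! \geq 2^k k!$. Hence
\begin{align*}
\Prob\left(\int_0^1 |S(q)|\, dq > a\right)
&\leq e^{-\lambda a}\, \E\left[\exp\left(\lambda\int_0^1 |S(q)|\, dq\right)\right] && \text{by Markov's inequality} \\
&\leq e^{-\lambda a} \int_0^1 \E\left[e^{\lambda |S(q)|}\right] dq && \text{by Jensen and Tonelli} \\
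&\leq e^{-\lambda a} \int_0^1 \E\left[e^{\lambda S(q)} + e^{-\lambda S(q)}\right] dq && \text{since } e^{|x|} \leq e^x + e^{-x} \\
&\leq 2e^{-\lambda a + m\lambda^2/2} = 2e^{-a^2/(2m)} && \text{by independence.} \qedhere
\end{align*}
\end{proof}

\subsection{Proof of the CATE Bound (Theorem \ref{thm:cate})} \label{sec:theoremProof}
\begin{theorem*}[\ref{thm:cate}]
Under Assumption \ref{assm:smoothness}, for every $\varepsilon > 2\delta(\alpha)$,
\[
\Prob\left(\int_0^1 \left|\hat{\tau}(q \mid \Fxi) - \tau(q \mid \Fxi)\right| dq > \varepsilon\right) \leq 2\exp\left(-\frac{K(\varepsilon - 2\delta(\alpha))^2}{4D^2}\right) = 2c\left(\frac{\varepsilon}{2}, \alpha\right)^2 \leq 4c\left(\frac{\varepsilon}{2}, \alpha\right).
\]
\end{theorem*}

\begin{proof}
For each of the $2K$ units $j \in N$, define its noise and its bias by
\begin{align*}
Z_j(q) &= (2T_j - 1)\left[F_{Y_j}^{-1}(q) - \mu_{T_j}(q \mid \Fxj)\right], \\
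b_j(q) &= (2T_j - 1)\left[\mu_{T_j}(q \mid \Fxj) - \mu_{T_j}(q \mid \Fxi)\right].
\end{align*}
By \eqref{eqn:cate} and \eqref{eqn:estimator}, $\hat{\tau} - \tau = \frac{1}{K}\sum_{j \in N}(Z_j + b_j)$. Assumption \ref{assm:smoothness} gives $\int_0^1 |b_j(q)|\, dq \leq \delta(\alpha)$, so by the triangle inequality
\begin{equation} \label{eqn:split}
\int_0^1 \left|\hat{\tau}(q \mid \Fxi) - \tau(q \mid \Fxi)\right| dq \leq \frac{1}{K}\int_0^1 \Big|\sum_{j \in N} Z_j(q)\Big|\, dq + 2\delta(\alpha).
\end{equation}
The $Z_j$ are independent and centered. Each $Z_j(q)$ is a difference of two points of $\mathcal{I}$, so $|Z_j(q)| \leq D$. Lemma \ref{lemma:noise} with $m = 2K$ and $a = K(\varepsilon - 2\delta(\alpha))$ now gives the first inequality. The last one holds because $c \leq 1$.
\end{proof}

\begin{remark}
Summing over one arm instead of both, with $m = K$ and $a = K(\varepsilon - \delta(\alpha))$, recovers Lemma 1 of \citet{katta2024}. For $\varepsilon > \delta(\alpha)$, the estimated and true conditional barycenters are more than $\varepsilon$ apart in $W_1$ with probability at most $2c(\varepsilon, \alpha)$. This is exactly the bound that they obtain at a single quantile level.
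\end{remark}

\section{Details of the Comparison} \label{sec:details}
The proof of Theorem \ref{thm:cate} is complete. This section only supports the comparison of our statement with the original one.

\subsection{Strict Inequalities in the Smoothness Assumption} \label{sec:strict}
Read literally, the assumption of \citet{katta2024} says that covariates at distance less than $\alpha$ have conditional barycenters less than $\delta(\alpha)$ apart in $W_\infty$. Applying it at radii that decrease to $\alpha$ gives Assumption \ref{assm:smoothness} with the right limit $\delta(\alpha+)$. So Theorem \ref{thm:cate} always holds with $\delta(\alpha+)$, and it holds as written when $\delta$ is right-continuous at $\alpha$.

The bound $4c$, where $c = c(\varepsilon/2, \alpha)$, survives a jump of $\delta$ if distances are not tied. At most one unit per arm then lies at distance exactly $\alpha$, which adds at most $2D/K$ to the right side of \eqref{eqn:split}. Put $u = \varepsilon - 2\delta(\alpha)$. The error never exceeds $2D$, so we may assume $u \leq 2D$. If $Ku \leq 2D$, then $4c \geq 4e^{-1/2} > 1$ and there is nothing to prove. Otherwise, Lemma \ref{lemma:noise} with $a = Ku - 2D$ bounds the probability by $2e^{u/D}c^2 \leq 2e^2c^2$. A probability is at most its square root, and $\sqrt{2}\,e\,c < 4c$.

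With both a jump and ties, the right limit cannot be avoided. Take the outcome model \eqref{eqn:model} below with $X \in \{0,1\}$. The strict assumption then allows $\delta(1)$ to be arbitrarily small, while a query at $0$ that is matched only to units at $1$ has error tending to $2$.

\subsection{Proof that the Range is Sharp (Proposition \ref{prop:range})} \label{sec:rangeProof}
\begin{proof}
Put $\eta = (2 - \varepsilon)/8$. Let the covariate $X$ be a scalar that is uniform on $[0, \eta]$ with probability $\eta$ and uniform on $[1 - \eta, 1]$ otherwise. Let $T \in \{0,1\}$ and $\xi \in \{-1,1\}$ be uniform, with $X$, $T$, and $\xi$ independent. Set
\begin{equation} \label{eqn:model}
F_{Y(t)}^{-1}(q) = q + (2t - 1)X + \xi, \qquad d_\mathcal{M}(x, x') = (x - x')^2.
\end{equation}
The outcomes are uniform distributions inside $[-2, 3]$ with $1$-Lipschitz quantile functions. Since $\mu_t(q \mid x) = q + (2t - 1)x$, the original smoothness assumption holds with $\delta(\alpha) = \sqrt{\alpha}$. All distances are at most $1$, so $\delta(\alpha) \leq 1$. At a query $x$ and at every level $q$,
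\begin{equation} \label{eqn:exampleError}
\hat{\tau}(q \mid x) - \tau(q \mid x) = \frac{1}{K}\sum_{j \in N} X_j - 2x + \frac{R}{K}, \qquad R = \sum_{j \in N}(2T_j - 1)\xi_j.
\end{equation}
Given the design, $R$ is a sum of $2K$ independent fair signs.

For the first claim, take any query $x \in [0, \eta]$ and an estimation set of size $4K$. By the law of large numbers, each arm has $2K + o(K)$ units, of which $2\eta K + o(K)$ lie in $[0, \eta]$. All other matched units have $X_j \geq 1 - \eta$. Also, $R/K$ has mean zero and variance $2/K$. Up to a term that tends to zero in probability, \eqref{eqn:exampleError} is therefore at least
\[
2(1 - 2\eta)(1 - \eta) - 2\eta = \varepsilon + 4\eta^2 > \varepsilon.
\]

For the second claim, take $x = 0$ and a design whose matched covariates are distinct, exceed both $1 - \eta$ and $1 - 1/K$, and have maximum $1$. Then $\delta(\alpha) = 1$, and \eqref{eqn:exampleError} exceeds $2$ whenever $R \geq 2$. Since $R$ is even and symmetric, this event has probability $\frac{1}{2}\left(1 - \binom{2K}{K}4^{-K}\right) \geq \frac{1}{4}$.
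\end{proof}

\end{document}
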